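# On the Generalization of Diffusion Models against Bounded-Memory Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi, Sun and Li (2023) evaluate a generative model by its excess risk: the advantage with which a test that sees the training set can tell a generated sample from a fresh one. We determine, up to logarithmic factors, how much memory a test needs before small excess risk becomes impossible. Suppose each test receives a sample, reads the $n$ training points once, and keeps $M$ bits, with no other limit on its computation. For every finite family $\mathcal F$ of such tests, we construct a generator whose excess risk is $O((M/n)^{1/4}\log^2(n|\mathcal F|))$ under every data distribution and in every dimension. No data are hidden from the tests, and the tests need not be stable. Conversely, one test with $O(n\log n)$ bits defeats every generator. Our generator can be obtained by reweighting any pretrained diffusion model with full support. With high probability, the reweighting does not worsen the model's population log-likelihood. The main step is a new estimator for the probability of an event that depends on the same sample. The construction is information-theoretic and is not computationally efficient.

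## 1 Introduction

A generative model should produce data that look like further draws from the target distribution. Diffusion models often appear to do so, but they sometimes reproduce their training data (Somepalli et al., 2023; Carlini et al., 2023). A measure of quality alone can miss this failure, because a copied training image is a realistic image.

Yi et al. (2023) address this by giving the training set to the test. Their excess risk compares the pair (generated sample, training set) with the pair (fresh sample, training set), so one quantity covers both quality and copying. They bound it using mutual information and show that the empirical optimum of noise prediction memorizes. Their experiments suggest a trade-off between generalization and quality. This leaves a basic question: against which tests can any training procedure make the excess risk small?

The two classes of tests in their paper are extremes. Passing all bounded tests means learning in total variation, which requires assumptions on high-dimensional data. Tests that average a bounded function over the training set are passed by a model that only copies (Appendix D). Common memorization tests lie between these classes. They scan the training set while keeping a little information, such as the best similarity score so far.

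In this paper, we show that limited memory is enough to make small excess risk attainable. A single generator, knowing nothing about the data distribution, asymptotically passes every computable one-pass test with $o(n/\log^8 n)$ bits of memory. No generator passes a particular test with $O(n\log n)$ bits. Thus the threshold is linear in the sample size, up to logarithmic factors.

The difficulty is that the generator does not know how a test behaves on fresh data. Every point available to it is also known to the test. Removing a point does not help, since one deletion can change the test completely. We resolve this with two arguments. The first halves the missing information at each step, at a small cost in accuracy, and needs only a few extra data points. The second takes those extra points from a part of the training set that the test has mostly forgotten.

Finally, we use the resulting estimates in a convex objective that corrects a pretrained diffusion model. The corrected model passes the tests, and its population log-likelihood is at least that of the original. In this sense, generalization against bounded-memory tests requires no loss of quality.

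## 2 Related Work

**Generalization of Generative Models.** Arora et al. (2017) show that small discriminators are fooled by distributions with small support. Outcome indistinguishability (Dwork et al., 2021) also constructs models that fool a prescribed family of tests. The tests in these works are not given the training set. Tests that use it to detect copying are studied by Meehan et al. (2020), Bhattacharjee et al. (2023), and Majhi and Bagchi (2026). Bi et al. (2026) quantify the total variation bias forced by novelty and privacy constraints in a model with finitely many cells. Sample amplification (Axelrod et al., 2020) allows an unrestricted verifier and restricts the distribution. We restrict the memory of the verifier and allow every distribution.

**Probability of Data-Dependent Events.** Our main step belongs to the estimation problem studied by Gastpar et al. (2024) and Feldman et al. (2026a), which is the closest earlier work. Leave-one-out estimators succeed when the event is stable under deletion (Devroye and Wagner, 1979; Maurer, 2022; Chatterjee et al., 2025). Feldman et al. (2026a) also treat events, and missing mass within events, that have bounded VC dimension or limited mutual information with the sample. Feldman et al. (2026b) study unstable rules through sample amplification. For unrestricted rules and distributions, the sample size must grow with the domain.

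A test with one bit of memory can be unstable and can define an event that reveals much of the sample. To our knowledge, Theorem 2 is the first guarantee, independent of the domain, that assumes only a bound on this memory.

**Techniques from Earlier Work.** Reusing randomness that a small-space computation has forgotten is an idea of Nisan and Zuckerman (1996). We implement it by a description-length argument, as in Dwork et al. (2015). Hiding the training points among paired points follows Steinke and Zakynthinou (2020). The error-free case of Lemma 1 is a finite-class prediction bound in the spirit of Haussler et al. (1994); its tolerance to error is the new ingredient. Section 5 uses regularized maximum entropy (Dudík et al., 2007) and information projection (Csiszár, 1975). The lower bounds use secret sharing (Shamir, 1979). Related obstructions to estimation appear in Gastpar et al. (2024) and Feldman et al. (2026a).

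## 3 Excess Risk against Bounded-Memory Tests

Let $\mathcal X$ be a finite set, for example $\{0,\dots,255\}^d$. None of our upper bounds depends on its size. The training set $S=(x_1,\dots,x_n)$, with $n\ge2$, consists of independent draws from an unknown distribution $P_0$. A *generator* is a possibly randomized map from $S$ to a distribution $Q_S$ on $\mathcal X$. Probabilities and expectations over $S$ include this randomness. A *test* is a function $g:\mathcal X\times\mathcal X^n\to[0,1]$. Information is measured in nats.

**Definition 1 (Excess Risk).** The value of $g$ on fresh data and the gap of a distribution $Q$ are

$$
v_g(S)=\mathbb E_{x\sim P_0}\,g(x,S),\qquad
\Delta_g(Q)=\big|\mathbb E_{z\sim Q}\,g(z,S)-v_g(S)\big|.
$$

For a family $\mathcal F$ of tests, the excess risk is

$$
d_{\mathcal F}(Q_S,P_0)=\sup_{g\in\mathcal F}\Big|\mathbb E_S\big[\mathbb E_{z\sim Q_S}\,g(z,S)-v_g(S)\big]\Big|.
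$$

This is the form in Theorem 1 of Yi et al. (2023). We control the gaps for the realized training set, which is stronger because $d_{\mathcal F}\le\mathbb E_S\sup_g\Delta_g(Q_S)$.

**Definition 2 (Memory).** Write $S=(A,B)$, where $A$ contains the first $\lceil n/2\rceil$ points. The memory $M_g$ of a test is the least integer $M\ge1$ for which

$$
g(z,S)=h\big(z,m(z,A),B\big),\qquad m(z,A)\in\{0,1\}^M, \tag{1}
$$

for some function $m$ and some $[0,1]$-valued function $h$.

An algorithm that knows $z$ and reads $S$ once, keeping $M$ bits between points, satisfies (1): take $m$ to be its state halfway through. The definition also allows unrestricted computation within each half. The message may depend on $z$, and storing $z$ is free. Thus checking whether $z$ is a near-duplicate of a training point takes one bit, for any notion of near-duplicate. Further examples are in Appendix D.

For a nonempty finite family $\mathcal F$ and $\delta\in(0,1)$, set

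$$
D=\left\lceil\log_2\frac{2n|\mathcal F|}{\delta}\right\rceil,\qquad
\eta_g=12D^2\left(\frac{M_g}{n}\right)^{1/4}. \tag{2}
$$

**Theorem 1.** *There is a generator, depending only on $\mathcal F$ and $\delta$, such that for every $P_0$, with probability at least $1-\delta$,*

$$
\Delta_g(Q_S)\le3\eta_g\qquad\text{for all }g\in\mathcal F.
$$

*In particular, if every test has memory at most $M$, then*

$$
d_{\mathcal F}(Q_S,P_0)\le36D^2(M/n)^{1/4}+\delta.
$$

The generator knows the family, but the member used to evaluate it may be chosen afterwards, with knowledge of $P_0$, $S$ and $Q_S$. Since the family can grow with $n$, one generator serves for all computable tests of sufficiently small memory.

**Corollary 1.** *Fix finite domains $\mathcal X_n$ and a countable list of test sequences $(g_n^{(j)})_{n\ge2}$, for example all computable ones. There is one sequence of generators such that*

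$$
\sup_{P_0}\ \mathbb E_S\,\Delta_{g_n^{(j)}}(Q_S)\longrightarrow0
$$

*for every $j$ whose tests have memory $o(n/\log^8n)$.*

Tests of diversity examine several generated samples together. Definition 2 applies to them with $z$ replaced by a tuple.

**Corollary 2.** *Let $\mathcal F$ be a finite family of tests on $\mathcal X^k\times\mathcal X^n$, where $2k$ divides $n$. There is a generator such that for every $P_0$, with probability at least $1-\delta$, all $g\in\mathcal F$ satisfy*

$$
\big|\mathbb E_{z\sim Q_S^k}\,g(z,S)-\mathbb E_{x\sim P_0^k}\,g(x,S)\big|
\le24D^2(kM_g/n)^{1/4}.
$$

These three results are proved in Appendix B, using the next two sections.

## 4 Bounded Memory Replaces Held-Out Data

To pass a test, we first estimate $v_g(S)$. The natural estimates are the plug-in average of $g(x_i,S)$ and its leave-one-out version. Both can have constant error when $M_g=1$ (Example 3).

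Representation (1) explains the difficulty. The message $m(z,A)$ behaves as it does on fresh data when $z$ is taken from $B$. The continuation $h(z,\cdot,B)$ does so when $z$ is taken from $A$. No training point serves both purposes. Nevertheless, the two sources can be combined, for any sufficiently large parts $A$ and $B$.

**Theorem 2.** *Suppose $g$ has the form (1) for a split with $|A|=n_1\ge1$ and $|B|=n_2\ge1$. Let $\delta\in(0,1)$ and $D=\lceil\log_2(2n/\delta)\rceil$. There is a randomized estimator $\hat v(S)\in[0,1]$ such that for every $P_0$, with probability at least $1-\delta$,*

$$
|\hat v(S)-v_g(S)|\le5D^2\max\left\{n_2^{-1/2},\ 2(M/n_1)^{1/4}\right\}.
$$

We describe the two steps below. All proofs for this section are in Appendix A.

### 4.1 A Few Extra Points Remove the Missing Information

Suppose for now that we have a few extra points $W$, but cannot obtain their messages $m(w,A)$. We pair $D$ blocks of $B$ with $D$ blocks of $W$. Choosing one block from each pair gives $2^D$ versions of $B$, one of which is real. For any version, each omitted block acts as fresh data, so its messages approximately determine the value of the test. For the real version, however, we know only the messages of the included blocks.

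The following lemma handles this situation. A *table* is an array $a=(a_{i,b})$ indexed by $i\in\{1,\dots,D\}$ and $b\in\{0,1\}$. For $\sigma\in\{0,1\}^D$, write $a_\sigma=(a_{1,\sigma_1},\dots,a_{D,\sigma_D})$.

**Lemma 1.** *Let $\mathcal H$ be a nonempty finite set of tables, and let $\xi_\sigma:\mathcal H\to[0,1]$ for each $\sigma$. Suppose that for all $\sigma$, all $i$, and all $a,\tilde a\in\mathcal H$,*

$$
a_{i,1-\sigma_i}=\tilde a_{i,1-\sigma_i}
\quad\Longrightarrow\quad
|\xi_\sigma(a)-\xi_\sigma(\tilde a)|\le\rho. \tag{3}
$$

*Then there is a randomized rule $\Phi$ with values in $[0,1]$ such that every $a\in\mathcal H$ satisfies*

$$
\sum_{\sigma\in\{0,1\}^D}
\mathbb P\big(|\Phi(\sigma,a_\sigma)-\xi_\sigma(a)|>D\rho\big)\le\ln|\mathcal H|.
$$

For a uniform $\sigma$, the failure probability is at most $2^{-D}\ln|\mathcal H|$, while the error grows only linearly in $D$. This is why the number of extra points depends only polylogarithmically on the memory.

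**Proposition 1.** *Let $D,r\ge1$ be integers with $s=Dr\le n_2$. Write $B=(b_1,\dots,b_{n_2})$ and*

$$
\alpha(A,B)=\big(m(b_1,A),\dots,m(b_s,A)\big)\in\{0,1\}^{sM}.
$$

*There is a randomized rule $\Psi$ with values in $[0,1]$ such that for every $P_0$, if $W\sim P_0^s$ is independent of $S$, then*

$$
\mathbb P\left(\big|\Psi(\alpha(A,B),B,W)-v_g(S)\big|>\frac{3D^2}{\sqrt s}\right)\le4sM\,2^{-D}.
$$

### 4.2 The Training Set Supplies the Extra Points

The rule $\Psi$ sees $A$ only through $sM$ bits, and these bits are computed without $W$. Most blocks of $A$ can therefore take the place of $W$.

**Lemma 2.** *Let $A\sim P_0^{n_1}$ be independent of $B$. Let $\alpha=\alpha(A,B)$ take values in a finite set $\mathcal A$, let $v=v(A,B)$ be real, and let $\Psi$ be a randomized rule with values in $[0,1]$. Take disjoint blocks $W_1,\dots,W_L$ of $A$, each at $s$ fixed positions. Let $\hat v$ be the lower median of the values $\Psi(\alpha,B,W_\ell)$, computed with independent internal randomness. Then, for an independent $W\sim P_0^s$ and every $\varepsilon>0$,*

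$$
\mathbb P(|\hat v-v|>\varepsilon)
\le4\,\mathbb P\big(|\Psi(\alpha,B,W)-v|>\varepsilon\big)+2|\mathcal A|e^{-L/8}.
$$

We use $L=16sM$ blocks, so $16Ms^2$ points in $A$ suffice. At fixed accuracy, $s$ is polylogarithmic. The required sample size is therefore nearly linear in $M$.

## 5 Correcting a Diffusion Model Does Not Reduce Its Quality

Consider a diffusion sampler, viewed as a Markov chain $z_T,\dots,z_0$ with $z_0\in\mathcal X$. Its output distribution $Q^0$ may depend on $S$ in any way. We assume only that $Q^0$ has full support. This holds for DDPM with the discretized Gaussian decoder of Ho et al. (2020), whether the noise predictor is a trained network or the empirical optimum.

For each $g\in\mathcal F$, compute $\hat v_g$ by Theorem 2, using the split in Definition 2 and failure probability $\delta/|\mathcal F|$. For $\theta\in\mathbb R^{\mathcal F}$, define

$$
f_\theta(z)=\sum_{g\in\mathcal F}\theta_g\,g(z,S),\qquad
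Q^\theta(z)=\frac{Q^0(z)e^{f_\theta(z)}}{\mathbb E_{Q^0}e^{f_\theta}}.
$$

We choose $\theta$ by minimizing the convex objective

$$
\mathcal L(\theta)=\ln\mathbb E_{Q^0}e^{f_\theta}
-\sum_g\theta_g\hat v_g+2\sum_g\eta_g|\theta_g|. \tag{4}
$$

If there is no minimizer, we keep $Q^0$.

**Theorem 3.** *For every $P_0$, with probability at least $1-\delta$, objective (4) has a minimizer. Every minimizer $\theta$ then satisfies $\Delta_g(Q^\theta)\le3\eta_g$ for all $g\in\mathcal F$, and*

$$
\mathrm{KL}(P_0\|Q^0)-\mathrm{KL}(P_0\|Q^\theta)
\ \ge\ \mathrm{KL}(Q^\theta\|Q^0)
\ \ge\ 2\max_{g\in\mathcal F}\big(\Delta_g(Q^0)-3\eta_g\big)_+^2.
$$

The proof is in Appendix B. If the original model fails a memorization test by more than $3\eta_g$, correcting that failure strictly improves its population log-likelihood.

The corrected model is a guided version of the same sampler, given by Doob's transform. Let $H_t(z)=\mathbb E[e^{f_\theta(z_0)}\mid z_t=z]$ under the original chain. Reweight the initial law by $H_T/\mathbb E H_T$ and each transition by $H_{t-1}(z_{t-1})/H_t(z_t)$. These factors telescope to $e^{f_\theta(z_0)}/\mathbb E_{Q^0}e^{f_\theta}$, so the output law is $Q^\theta$. For a deterministic sampler, only the law of the initial noise changes.

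## 6 Nearly Linear Memory Prevents Generalization

The memory requirement in Corollary 1 is optimal up to logarithmic factors. A dependence on the size of the family is also necessary for the simultaneous guarantee in Theorem 1.

**Theorem 4.** *The following hold for every $n\ge2$.*

*(i) There are a finite domain and a single polynomial-time, one-pass test $g$ with $O(n\log n)$ bits of memory such that every generator has $d_{\{g\}}(Q_S,P_0)\ge15/32$ for some $P_0$.*

*(ii) For every integer $1\le G\le n$, there are a finite domain and a family $\mathcal F$ of one-pass tests with*

$$
\max_g M_g=O\big((n/G)\log n\big),\qquad \log|\mathcal F|=O(G\log n),
$$

*such that every generator has $\mathbb E_S\max_{g\in\mathcal F}\Delta_g(Q_S)\ge3/4$ for some $P_0$.*

The proof is in Appendix C. In both constructions, the training set reveals nothing about a secret, while one more fresh point reveals it. A test with enough memory can check whether the generated point reveals the correct secret.

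## 7 Conclusion

We have shown that the excess risk of Yi et al. (2023) can be made small for every data distribution when the tests have slightly sublinear memory and their family is not too large. It cannot be made small against a suitable test with slightly superlinear memory. The positive result can be attained by correcting a diffusion model without reducing its population log-likelihood.

These results concern what is statistically possible. They do not describe gradient training, and passing a family of tests does not imply privacy. An efficient construction should not be expected in full generality: when the data are signed messages, producing a valid new sample amounts to forging a signature. We do not claim that the exponent $1/4$ or the power of $\log|\mathcal F|$ is optimal. Tests that make several adaptive passes remain open in general.

## References

- Arora, Ge, Liang, Ma and Zhang (2017). Generalization and equilibrium in generative adversarial nets. *ICML*.
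- Axelrod, Garg, Sharan and Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
- Bhattacharjee, Dasgupta and Chaudhuri (2023). Data-copying in generative models: A formal framework. *ICML*.
- Bi, Yang, Cai, Li, Fang and Calhoun (2026). Copying up to coincidence: Sharp prices of novelty and privacy in generative sampling. arXiv:2612.11857.
- Carlini et al. (2023). Extracting training data from diffusion models. *USENIX Security*.
- Chatterjee, Diaconis and Holmes (2025). Estimating the size of a set using cascading exclusion. arXiv:2508.05901.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*.
- Devroye and Wagner (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*.
- Dudík, Phillips and Schapire (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*.
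- Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Dwork, Kim, Reingold, Rothblum and Yona (2021). Outcome indistinguishability. *STOC*.
- Feldman, Kale, Raman, Talwar and Tewari (2026a). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.
- Feldman, Kale, Majid and Talwar (2026b). Data-dependent probability estimation via sample amplification. arXiv:2611.28399.
- Gastpar, Nachum, Shafer and Weinberger (2024). Fantastic generalization measures are nowhere to be found. *ICLR*.
- Haussler, Littlestone and Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.
- Ho, Jain and Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Majhi and Bagchi (2026). The null is the hard part: Exact tests for memorization in generative models. arXiv:2610.00251.
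- Maurer (2022). Concentration of the missing mass in metric spaces. arXiv:2206.02012.
- Meehan, Chaudhuri and Dasgupta (2020). A non-parametric test to detect data-copying in generative models. *AISTATS*.
- Nisan and Zuckerman (1996). Randomness is linear in space. *Journal of Computer and System Sciences*.
- Shamir (1979). How to share a secret. *Communications of the ACM*.
- Somepalli, Singla, Goldblum, Geiping and Goldstein (2023). Diffusion art or digital forgery? Investigating data replication in diffusion models. *CVPR*.
- Steinke and Zakynthinou (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Yi, Sun and Li (2023). On the generalization of diffusion model. arXiv:2305.14712.

## A Proofs in Section 4

### A.1 Proof of Lemma 1

We first let $a$ be random, with an arbitrary known distribution on $\mathcal H$. For a binary word $u$ of length at most $D$, write $a_u=(a_{i,u_i})_{i\le|u|}$. We construct an $\mathcal H$-valued random variable $Y_u$, jointly distributed with $a$, such that almost surely

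$$
|\xi_\sigma(Y_u)-\xi_\sigma(a)|\le|u|\rho
\qquad\text{for every }\sigma\text{ extending }u. \tag{5}
$$

We also track the conditional mutual information $I_u=I(a;Y_u\mid a_u)$.

**Construction.** For the empty word, take $Y_\varnothing=a$. Then (5) holds and $I_\varnothing=H(a)\le\ln|\mathcal H|$.

Suppose $Y_u$ has been constructed, where $|u|=i-1<D$. Set $Y_{u1}=Y_u$. Given $a$, draw $Y_{u0}$ from the conditional law of $Y_u$ given $(a_u,a_{i,1})$. Thus $Y_{u0}$ is independent of $a$ given $(a_u,a_{i,1})$, and

$$
(a_u,a_{i,1},Y_{u0})\quad\text{has the same law as}\quad(a_u,a_{i,1},Y_u). \tag{6}
$$

**Accuracy.** Property (5) is immediate for $u1$. For $u0$, take a value $(a',y)$ of $(a,Y_{u0})$ with positive probability. By (6), some table $\tilde a$ with $\tilde a_{i,1}=a'_{i,1}$ has $\mathbb P(a=\tilde a,Y_u=y)>0$. If $\sigma$ extends $u0$, then $1-\sigma_i=1$. Property (5) for $u$ and assumption (3) give

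$$
|\xi_\sigma(y)-\xi_\sigma(a')|
\le|\xi_\sigma(y)-\xi_\sigma(\tilde a)|+|\xi_\sigma(\tilde a)-\xi_\sigma(a')|
\le i\rho.
$$

**Information.** Since $a_{i,1}$ is a function of $a$, the chain rule gives

$$
I_u=I(a_{i,1};Y_u\mid a_u)+I_{u1}.
$$

For the other child,

$$
\begin{aligned}
I_{u0}=I(a;Y_{u0}\mid a_u,a_{i,0})
&\le I(a;Y_{u0}\mid a_u)\\
&=I(a_{i,1};Y_{u0}\mid a_u)\\
&=I(a_{i,1};Y_u\mid a_u).
\end{aligned}
$$

The inequality follows from the chain rule, because $a_{i,0}$ is a function of $a$. The next step uses conditional independence, and the last uses (6). Hence $I_{u0}+I_{u1}\le I_u$. Summing over the levels of the tree yields

$$
\sum_{\sigma\in\{0,1\}^D}I_\sigma\le\ln|\mathcal H|. \tag{7}
$$

**Prediction.** Given $(\sigma,a_\sigma)$, draw $Y'_\sigma$ from the conditional law of $Y_\sigma$ given $a_\sigma$, and output $\xi_\sigma(Y'_\sigma)$. Let $p_\sigma$ be the probability that the error exceeds $D\rho$. By the definition of conditional mutual information,

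$$
I_\sigma=\mathrm{KL}\big(\operatorname{Law}(a,Y_\sigma)\,\|\,\operatorname{Law}(a,Y'_\sigma)\big).
$$

The event that the error is at most $D\rho$ has probability $1$ under the first law, by (5), and $1-p_\sigma$ under the second. Data processing gives $I_\sigma\ge-\ln(1-p_\sigma)\ge p_\sigma$. By (7), $\sum_\sigma p_\sigma\le\ln|\mathcal H|$.

**Removing the distribution of $a$.** Consider the following finite zero-sum game. One player chooses $a\in\mathcal H$. The other chooses a map $y$ from the possible pairs $(\sigma,a_\sigma)$ to $\mathcal H$. The loss is the number of $\sigma$ for which $|\xi_\sigma(y(\sigma,a_\sigma))-\xi_\sigma(a)|>D\rho$.

We have shown that every distribution of $a$ has a response with expected loss at most $\ln|\mathcal H|$. By von Neumann's minimax theorem, one distribution over maps $y$ attains this bound for every $a$. Take $\Phi(\sigma,a_\sigma)=\xi_\sigma(y(\sigma,a_\sigma))$ with $y$ drawn from it. ∎

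### A.2 Proof of Proposition 1

**The rule.** Divide the first $s$ points of $B$ into $D$ blocks of size $r$, and call the rest $R$. Divide $W$ into $D$ blocks in the same way. Draw $\sigma^*$ uniformly from $\{0,1\}^D$. Let $X_{i,\sigma_i^*}$ be the $i$th block of $B$, and let $X_{i,1-\sigma_i^*}$ be the $i$th block of $W$. Define

$$
B^\sigma=(X_{1,\sigma_1},\dots,X_{D,\sigma_D},R),
$$

so that $B=B^{\sigma^*}$. Given any value of $\sigma^*$, all points of $(A,X,R)$ are independent with law $P_0$. Therefore $\sigma^*$ is independent of $(A,X,R)$.

Consider tables whose entries $a_{i,b}$ are lists of $r$ messages, each with $M$ bits. For such a table, put

$$
y_i(\sigma;a)=\frac1r\sum_{j=1}^r
h\big(X_{i,1-\sigma_i}(j),\ a_{i,1-\sigma_i}(j),\ B^\sigma\big).
$$

Let $\gamma=\sqrt{D/r}=D/\sqrt s$. Let $\mathcal H$ consist of the tables satisfying

$$
\max_i y_i(\sigma;a)-\min_i y_i(\sigma;a)\le2\gamma
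\qquad\text{for every }\sigma.
$$

For $a\in\mathcal H$, let $\xi_\sigma(a)$ be the midpoint of this maximum and minimum. It is within $\gamma$ of each $y_i(\sigma;a)$. Since $y_i(\sigma;a)$ depends on $a$ only through $a_{i,1-\sigma_i}$, condition (3) holds with $\rho=2\gamma$. Also $|\mathcal H|\le2^{2sM}$.

Both $\mathcal H$ and $\xi$ are determined by $(X,R)$. For every value of $(X,R)$ with $\mathcal H\ne\varnothing$, fix a rule $\Phi_{X,R}$ from Lemma 1. Define

$$
\Psi(\alpha,B,W)=\Phi_{X,R}(\sigma^*,\alpha),
$$

with output $0$ wherever this is undefined. The rule does not use $P_0$, and it uses $A$ only through $\alpha$.

**Its error.** Define the true table by $a^*_{i,b}(j)=m(X_{i,b}(j),A)$. It is a function of $(A,X)$, and $a^*_{\sigma^*}=\alpha(A,B)$. By (1),

$$
y_i(\sigma;a^*)=\frac1r\sum_{j=1}^r g\big(X_{i,1-\sigma_i}(j),(A,B^\sigma)\big).
$$

For fixed $i$ and $\sigma$, the block $X_{i,1-\sigma_i}$ is independent of $(A,B^\sigma)$. Hoeffding's inequality gives

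$$
\mathbb P\big(|y_i(\sigma;a^*)-v_g(A,B^\sigma)|>\gamma\big)\le2e^{-2D}.
$$

Let $E$ be the event that none of these $D2^D$ deviations occurs. It is determined by $(A,X,R)$, and $\mathbb P(E^c)\le2D\,2^{-D}$. On $E$, we have $a^*\in\mathcal H$ and $|\xi_\sigma(a^*)-v_g(A,B^\sigma)|\le\gamma$ for every $\sigma$.

Condition on a value of $(A,X,R)$ in $E$. The index $\sigma^*$ is still uniform. By Lemma 1, $\Psi$ is within $2D\gamma$ of $\xi_{\sigma^*}(a^*)$, except with probability at most $2^{-D}\ln|\mathcal H|\le2sM\,2^{-D}$.

Thus the total error is at most $(2D+1)\gamma\le3D^2/\sqrt s$, except with probability at most $(2D+2sM)2^{-D}\le4sM\,2^{-D}$. ∎

### A.3 Proof of Lemma 2

Fix $c\in\mathcal A$ and a value $b$ of $B$. Define

$$
\begin{aligned}
\lambda_-(c,b)&=\min\{y:\mathbb P(\Psi(c,b,W)\le y)\ge1/4\},\\
\lambda_+(c,b)&=\max\{y:\mathbb P(\Psi(c,b,W)\ge y)\ge1/4\}.
\end{aligned}
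$$

The probability of an output below $\lambda_-$ is at most $1/4$, as is the probability of an output above $\lambda_+$.

Given $B=b$, the values $\Psi(c,b,W_\ell)$ are independent copies of $\Psi(c,b,W)$. If their median is below $\lambda_-$, at least half of them are below $\lambda_-$. By Hoeffding's inequality, this has probability at most $e^{-L/8}$. The same bound holds above $\lambda_+$.

Use the same $L$ internal seeds for every $c$, and take a union bound. Except with probability $2|\mathcal A|e^{-L/8}$, the median lies in $[\lambda_-(c,B),\lambda_+(c,B)]$ for all $c$ simultaneously. In particular, this holds for $c=\alpha(A,B)$.

On this event, $|\hat v-v|>\varepsilon$ implies $\lambda_+(\alpha,B)>v+\varepsilon$ or $\lambda_-(\alpha,B)<v-\varepsilon$. In either case,

$$
\mathbb P\big(|\Psi(\alpha,B,W)-v|>\varepsilon\mid A,B\big)\ge1/4.
$$

By Markov's inequality, the set of such $(A,B)$ has probability at most $4\,\mathbb P(|\Psi(\alpha,B,W)-v|>\varepsilon)$. ∎

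### A.4 Proof of Theorem 2

Let $\tau=\min\{n_2,\frac14\sqrt{n_1/M}\}$. The claimed error is $5D^2/\sqrt\tau$. If $\tau<D$, this exceeds $1$ and there is nothing to prove.

Otherwise, take $r=\lfloor\tau/D\rfloor$ and $s=Dr$, so that $\tau/2\le s\le\tau$. Take $L=16sM$. Then $s\le n_2$ and $Ls=16Ms^2\le n_1$. Apply Lemma 2 to the rule of Proposition 1, with $|\mathcal A|=2^{sM}$. The error is at most

$$
\frac{3D^2}{\sqrt s}\le\frac{5D^2}{\sqrt\tau},
$$

except with probability at most

$$
16sM\,2^{-D}+2\cdot2^{sM}e^{-2sM}\le(n+2)2^{-D}\le2n\,2^{-D}\le\delta.
$$

Here we used $16sM\le n$, $2e^{-2}\le1/2$ and $sM\ge D$. ∎

## B Proofs in Sections 3 and 5

For the split in Definition 2, $n_1\ge n/2$ and $n_2\ge n/3$. Hence

$$
5\max\{n_2^{-1/2},\,2(M_g/n_1)^{1/4}\}\le12(M_g/n)^{1/4}.
$$

Theorem 2 and a union bound show that, with probability at least $1-\delta$,

$$
|\hat v_g-v_g(S)|\le\eta_g\qquad\text{for all }g\in\mathcal F. \tag{8}
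$$

**Proof of Theorem 3.** Assume (8), and write $v_g=v_g(S)$. Since $Q^0$ has full support, $\mathrm{KL}(P_0\|Q^0)$ is finite. Nonnegativity of $\mathrm{KL}(P_0\|Q^\theta)$ gives

$$
\ln\mathbb E_{Q^0}e^{f_\theta}\ge\sum_g\theta_gv_g-\mathrm{KL}(P_0\|Q^0).
$$

Therefore $\mathcal L(\theta)\ge\sum_g\eta_g|\theta_g|-\mathrm{KL}(P_0\|Q^0)$. The objective is continuous and tends to infinity with $\|\theta\|$, so it has a minimizer.

Let $\theta$ be any minimizer and put $q_g=\mathbb E_{z\sim Q^\theta}g(z,S)$. The first-order condition is

$$
q_g=\hat v_g-2\eta_g\zeta_g,\qquad\text{where }|\zeta_g|\le1\text{ and }\zeta_g\theta_g=|\theta_g|.
$$

Together with (8), this gives $|q_g-v_g|\le3\eta_g$. It also gives

$$
\theta_g(v_g-q_g)=\theta_g(v_g-\hat v_g)+2\eta_g|\theta_g|\ge0.
$$

Since $\ln(Q^\theta/Q^0)$ differs from $f_\theta$ by a constant,

$$
\begin{aligned}
\mathrm{KL}(P_0\|Q^0)-\mathrm{KL}(P_0\|Q^\theta)
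&=\mathbb E_{P_0}\ln\frac{Q^\theta}{Q^0}\\
&=\mathrm{KL}(Q^\theta\|Q^0)+\sum_g\theta_g(v_g-q_g)\\
&\ge\mathrm{KL}(Q^\theta\|Q^0).
\end{aligned}
$$

Each test takes values in $[0,1]$, so $\mathrm{TV}(Q^\theta,Q^0)\ge\Delta_g(Q^0)-3\eta_g$. Pinsker's inequality gives the remaining bound. ∎

**Proof of Theorem 1.** Apply Theorem 3 with $Q^0$ uniform on $\mathcal X$. All gaps are at most $1$, so the exceptional event contributes at most $\delta$ to the excess risk. ∎

**Proof of Corollary 1.** At sample size $n$, apply Theorem 1 to the first $n$ tests in the list, with $\delta=1/n$. Then $D=O(\log n)$. For $n\ge j$, the expected gap of $g=g_n^{(j)}$ is at most $36D^2(M_g/n)^{1/4}+1/n$, which tends to zero under the stated condition. ∎

**Proof of Corollary 2.** Regard $S$ as $n/k$ independent draws from $P_0^k$. Its midpoint is unchanged, so the memory of each test is unchanged. As in (8), with probability at least $1-\delta$, we can estimate every $\mathbb E_{P_0^k}g(\cdot,S)$ within $\eta'_g=12D^2(kM_g/n)^{1/4}$.

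Choose $Q_S$ to minimize

$$
\max_{g\in\mathcal F}\frac{|\mathbb E_{Q^k}g(\cdot,S)-\hat v_g|}{\eta'_g}
$$

over distributions $Q$ on $\mathcal X$. A minimizer exists by compactness. When the estimates are accurate, $Q=P_0$ has value at most $1$. The triangle inequality then bounds the gap of each $g$ by $2\eta'_g$. ∎

## C Proofs in Section 6

For an integer $K\ge1$, take a finite field $\mathbb F$ whose size is a power of two between $8(K+1)^2$ and $16(K+1)^2$. Up to $K+1$ independent uniform elements of $\mathbb F$ are distinct with probability at least $15/16$.

For a polynomial of degree at most $j$, call its coefficient of $u^j$ the *top coefficient*, even when it is zero. Interpolation gives two facts. First, values at $j+1$ distinct arguments determine the top coefficient. Second, if the $j$ lower coefficients are independent and uniform, then the values at any $j$ or fewer distinct arguments are independent and uniform, whatever the top coefficient is.

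**Proof of Theorem 4(i).** Take $K=n$ and $\mathcal X=\mathbb F^2$. For a polynomial $\pi$ of degree at most $n$, let $P_\pi$ be the law of $(u,\pi(u))$ with $u$ uniform.

The test stores $S$. It outputs $1$ if the $n+1$ points $z,x_1,\dots,x_n$ have distinct first coordinates and their interpolating polynomial has top coefficient $1$. Otherwise it outputs $0$. This takes polynomial time and $O(n\log n)$ bits.

Fix the top coefficient of $\pi$ to be $\beta\in\{0,1\}$, and choose the other coefficients uniformly. By the second fact, the law of $S$ does not depend on $\beta$. The generator's acceptance probability, averaged over $\pi$ and $S$, is therefore the same in both cases.

A fresh point is accepted with probability $0$ when $\beta=0$, and with probability at least $15/16$ when $\beta=1$. In one of the cases, the averaged difference has absolute value at least $15/32$. Some fixed $P_\pi$ therefore has excess risk at least $15/32$. ∎

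**Proof of Theorem 4(ii).** Take $K=\lceil8n/G\rceil$ and $\mathcal X=\{1,\dots,G\}\times\mathbb F\times\mathbb F^{K+1}$. For each group $c\le G$ and each $0\le j\le K$, independently choose a uniform polynomial $\pi_{c,j}$ of degree at most $j$. Let $P_0$ be the law of

$$
(c,u,y_0,\dots,y_K),\qquad y_j=\pi_{c,j}(u),
$$

where $c$ and $u$ are independent and uniform.

A test assigns to each group $c$ either the instruction "reject" or a pair $(j_c,\beta_c)\in\{0,\dots,K\}\times\mathbb F$. If $z$ belongs to a rejected group, the test outputs $0$. Otherwise it stores $(u,y_{j_c})$ for the first $j_c$ training points in the group of $z$. It accepts exactly when these points exist, their arguments and that of $z$ are distinct, and interpolation of the $j_c+1$ pairs gives top coefficient $\beta_c$.

These tests use $O(K\log K)$ bits, and $\log|\mathcal F|=O(G\log K)$, as required.

Let $N_c$ count the training points in group $c$. Choose the test $g^*$ that rejects groups with $N_c>K$. For every other group, it uses $j_c=N_c$ and the true top coefficient of $\pi_{c,N_c}$.

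At most $n/K\le G/8$ groups are rejected. A fresh point is therefore accepted with probability at least $(7/8)(15/16)=105/128$.

Given $S$, the top coefficient of $\pi_{c,N_c}$ is uniform for every group with $N_c\le K$, by the second fact and independence of the polynomials. A generated point is conditionally independent of the polynomials given $S$. It is therefore accepted with probability at most $1/|\mathbb F|\le1/32$.

Averaging over the polynomials gives

$$
\mathbb E\max_{g\in\mathcal F}\Delta_g(Q_S)\ge\frac{105}{128}-\frac1{32}>\frac34.
$$

The same bound holds for some fixed choice of the polynomials. ∎

## D Some Examples of Tests

**Example 1 (The two extreme classes).** If $\mathcal F$ contains all tests, then $\sup_g\Delta_g(Q)=\mathrm{TV}(Q,P_0)$.

Now take $g(z,S)=\frac1n\sum_i f(z,x_i)$ with $f\in[0,1]$, the form used in Proposition 1 of Yi et al. (2023). For the empirical distribution $Q_S$ and independent $x,x'\sim P_0$,

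$$
\mathbb E_S\big[\mathbb E_{z\sim Q_S}g(z,S)-v_g(S)\big]
=\frac{\mathbb E f(x,x)-\mathbb E f(x,x')}{n}.
$$

Thus pure copying has excess risk at most $1/n$ against this entire class.

**Example 2 (Tests of quality and memorization).** A discriminator that ignores $S$ has memory $1$. So does the test that asks whether $f(z,x_i)=1$ for some $i$, for any binary relation $f$. Taking $f$ to be equality gives the empirical distribution a gap of $1-P_0(\{x_1,\dots,x_n\})$.

Any function of $z$ and its $k$ largest similarity scores, stored with $b$ bits each, has memory $O(kb)$. This includes the ratio of the nearest to the second-nearest distance, in any embedding. Counting the neighbors of $z$ takes $O(\log n)$ bits. Any function of several tests has memory at most the sum of their memories.

**Example 3 (A one-bit test that defeats both standard estimators).** Let $P_0$ be uniform on a set much larger than $n^2$. Let $\phi(x)$ and $\psi(x)$ be independent fair bits under $P_0$. The test

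$$
g(z,S)=\psi(z)\cdot\bigoplus_{i=1}^n\big(\phi(x_i)\oplus\mathbf 1\{z=x_i\}\big)
$$

has memory $1$. Put $p=\bigoplus_i\phi(x_i)$. Then $v_g(S)$ is within $n/|\mathcal X|$ of $p/2$.

With high probability the training points are distinct. The plug-in estimate is then $(1-p)\frac1n\sum_i\psi(x_i)$, which is close to $(1-p)/2$. The leave-one-out estimate is $\frac1n\sum_i\psi(x_i)(p\oplus\phi(x_i))$, which is close to $1/4$. Their errors approach $1/2$ and $1/4$, respectively. Theorem 2 gives vanishing error for this test and for every other test with one bit of memory.
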